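\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{An Optimal Gradient Estimator for Quantum Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fully quantum reinforcement learning (QRL), a policy channel interacts repeatedly with an unknown quantum environment, and rewards are read only at the end. Tavakoli and Heidari gave an unbiased parameter-shift estimator of the policy gradient in this setting and left the sample complexity open. With $d$ parameters and effective horizon $H=1/(1-\gamma)$, their estimator needs on the order of $d^2H^5/\varepsilon^2$ interactions to guarantee root-mean-square error $\varepsilon$, whatever the policy.
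In this paper, we construct an exactly unbiased estimator for every continuously differentiable policy channel and prove that it is minimax optimal \emph{for each policy separately}. For small $\varepsilon$, the optimal cost is $\Theta(H^3\kappa^2/\varepsilon^2)$, where the sensitivity $\kappa$ depends only on the policy and the horizon, and the constants are universal. The lower bound holds against all adaptive protocols with quantum memory.
We then compute $\kappa$ exactly for unitary policies, and within a constant factor for every one-parameter channel. The cost $d^2H^5/\varepsilon^2$ is unavoidable for some circuits and improves by a factor of $d$ for others. For every policy with nonzero derivative, the optimal exponent of $H$ is either $4$ or $5$, and a linear condition decides which.
Finally, we treat finite horizons and prove convergence of gradient ascent without assuming smoothness of the return.
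\end{abstract}

\section{Introduction}

Policy-gradient methods let a reinforcement learning (RL) agent improve its behavior without a model of its environment. Their cost is governed by the number of interactions needed to estimate a gradient. Classically, the agent can record its actions and multiply the reward by their score \cite{Williams}, so a single trajectory gives information about every parameter and every time step.

A quantum agent cannot keep such a record without disturbing the trajectory. Tavakoli and Heidari \cite{TH} introduced a QRL framework in which states, actions and rewards remain quantum throughout the interaction. For policies given by conditional parameterized quantum circuits (CPQCs), their main theorem states that shifting one parameter in one geometrically sampled block gives an unbiased derivative estimate, provided an unbiased estimator of the remaining return is available. They leave open the sample complexity, including its dependence on the discount factor.

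Their estimator uses $\Theta(dH)$ interactions per gradient, and their Appendix~C bounds its second moment by $O(dH^4)$. This order is attained for every policy: if the environment tosses one fair coin per trajectory and pays its value $\pm1$ forever, each independently measured return has variance of order $H^2$ and is then multiplied by $H$. Averaging to error $\varepsilon$ therefore takes on the order of $d^2H^5/\varepsilon^2$ interactions.

Earlier optimality results for unbiased circuit derivatives restrict the experiment. Shift rules \cite{Wierichs} have been optimized among linear combinations of shifted circuits \cite{Theis,Banchi}, and Coyle et al.\ \cite{Coyle} prove a Cram\'er--Rao bound for an oracle that returns noisy directional derivatives. Faster algorithms are known under stronger access. Those of \cite{GAW,Jerbi} use reversible oracles, and the shadow-tomography methods of \cite{Abbas,Li} need the circuit that follows the differentiated gate. Neither is available when the environment is an unknown channel. To our knowledge, no earlier result determines the cost of gradient estimation for a given quantum policy over all possible experiments.

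Our analysis draws on quantum metrology. The Fisher information of $T$ uses of a channel is bounded by optimizing over its dilations \cite{FI,DM,AD,HMNW}, and Zhou and Jiang \cite{ZJ} showed that the one-parameter bounds are attained as $T\to\infty$. In metrology the experiment is known and the parameter is not. Here the parameter is known, and the unknown environment plays the role of the experiment.

\paragraph{Our contributions.}
We define the \emph{sensitivity} $\kappa$ of a policy and show that it determines the cost of gradient estimation up to universal constants (Theorem~\ref{thm:main}). The upper bound is attained by an exactly unbiased estimator that applies to arbitrary policy channels and needs no suffix-value oracle. The lower bound holds for the same policy against every protocol, biased or not, even one that can feed the environment arbitrary entangled inputs. The estimator uses more control than a parameter shift, since it couples the policy's registers to a private quantum memory.

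We then evaluate the sensitivity (Theorems~\ref{thm:unitary} and~\ref{thm:single}). Table~\ref{tab} lists some consequences. Its first row holds within the model of \cite{TH} and settles the worst-case cost of gradient estimation there. In the other rows the new estimator saves a polynomial factor in $d$ or $H$ over coordinatewise shifting.

Finally, we derive the smoothness that the convergence theorem of \cite{TH} assumes (Theorem~\ref{thm:conv}), and extend the optimal bounds to finite horizons (Theorem~\ref{thm:finite}).

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Policy & Optimal number of interactions\\
\midrule
Worst-case CPQC & $\Theta(d^2H^5/\varepsilon^2)$\\
CPQC whose generators span $m$ dimensions & $O(dmH^5/\varepsilon^2)$\\
Tabular CPQC with one angle per state & $\Theta(dH^5/\varepsilon^2)$\\
Fixed policy with positive definite Choi operator & $\Theta(H^4/\varepsilon^2)$\\
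\bottomrule
\end{tabular}
\caption{Cost of root-mean-square error $\varepsilon$ in the range of Theorem~\ref{thm:main}. The last row assumes a nonzero derivative, and its constants depend on the policy.}
\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Quantum channels and norms}

Registers of the policy and the environment are finite-dimensional. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1$ and $\|\cdot\|_F$ for the trace and Frobenius norms. The Choi operator of a linear map $\mathcal M$ is $J(\mathcal M)=\sum_{ij}\mathcal M(\ket i\bra j)\otimes\ket i\bra j$. Its diamond norm is
\begin{equation}\label{eq:diamond}
\|\mathcal M\|_\diamond
=\max_{\psi,\phi,Q}\bigl|\Tr\bigl[Q(\mathcal M\otimes\mathrm{id})(\ket\psi\bra\phi)\bigr]\bigr|
=\min_{F,G}\|F\|\,\|G\|.
\end{equation}
Here $\psi,\phi$ are unit vectors, $Q$ is unitary, and the minimum is over representations $\mathcal M(\rho)=\Tr_E(F\rho G^\dagger)$ \cite[Theorem~8.4]{Paulsen}.

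For Hermitian $D_1,\dots,D_d$, define the column norm
\[
\|(D_k)_k\|_{\rm col}=\Tr\sqrt{\textstyle\sum_kD_k^2}=\Bigl\|\sum_k\ket k\bra1\otimes D_k\Bigr\|_1 .
\]
The second expression shows that this is a norm, and that it does not increase when the same channel is applied to every $D_k$.

\subsection{Strategies and probes}

A $T$-round \emph{strategy} on a register $X$ is a sequence of $T$ channels, each acting on $X$ and a private memory. Treating its inputs and outputs as separate registers gives a channel from $X^{\otimes T}$ to $X^{\otimes T}\otimes Z$, where $Z$ is the final memory. The Choi operator of this channel, with $Z$ traced out, is called a \emph{comb}.

A $T$-round \emph{probe} is the other party. It prepares $X$ and its own memory, and applies a channel after each round of the strategy. Its last channel produces an output register. We use two standard facts \cite{GW,CDP}.
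\begin{enumerate}
\item[(F1)] Each probe determines a linear map $\ell$ such that the joint state of its output and $Z$ is $\ell\otimes\mathrm{id}_Z$ applied to the Choi operator of the strategy.
\item[(F2)] There is a compact convex set $\mathsf P_T$ of positive semidefinite operators, containing a positive multiple of the identity, with the following properties. For each $P\in\mathsf P_T$, some probe has $\ell(C)=\sqrt PC\sqrt P$. For each $Q\succeq0$,
\[
\max_{P\in\mathsf P_T}\Tr(PQ)=\min\{\lambda\ge0: Q\preceq\lambda C\text{ for some comb }C\}.
\]
\end{enumerate}

\section{Fully quantum reinforcement learning framework}

\subsection{Policy, environment, and discounted return}

Let $X=SA$ consist of the state and action registers on which the policy acts. A \emph{policy} is a continuously differentiable family of channels $\Pi_\theta$ on $X$, with $\theta\in\mathbb R^d$. An \emph{environment} has a workspace $W$ of any finite dimension, an initial state on $XW$, and channels $\mathcal E^{(t)}$ from $XW$ to $XWR$. One may regard $W$ as a part of the state that the policy ignores.

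At time $t=0,1,\dots$, the policy acts, then $\mathcal E^{(t)}$ acts, and the reward register $R$ is stored untouched from then on. Its observable satisfies $\|\widehat R^{(t)}\|\le1$, and its expectation is denoted by $r_t(\theta)$. For $0\le\gamma<1$, put
\[
v_\theta=\sum_{t\ge0}\gamma^tr_t(\theta),\qquad H=\frac1{1-\gamma},\qquad h=\lfloor H\rfloor .
\]
The product rule gives $|\partial_kr_t|\le(t+1)\|\partial_k\Pi_\theta\|_\diamond$, so the series can be differentiated term by term.

In \cite{TH}, both parties are \emph{conditional quantum channels} (CQCs). These have Kraus operators $\sum_iP_i\otimes F_{i,x}$, where $\{P_i\}$ is a projective resolution on a control register. The policy is controlled by the state and the environment by the action. A CPQC is a controlled parameterized circuit on $A$, conjugated by a parameterized change of basis on $S$, in which each parameter is the angle of at most two rotations.

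\subsection{Estimation protocols and policy sensitivity}

Fix the policy, the point $\theta$, and $\gamma$. An \emph{interaction} is one call to an environment channel. A \emph{protocol} may prepare the initial state for free, call the environment on arbitrary inputs, and apply arbitrary operations between calls to $X$, $W$, the rewards, and an unlimited quantum memory. It decides classically when to stop and outputs $\widehat g\in\mathbb R^d$. It is not given a purification or an inverse of the environment. The minimax risk is
\[
\mathfrak R(N)=\inf_{\text{protocols}}\ \sup_{\text{environments}}\E\|\widehat g-\nabla v_\theta\|^2,
\]
where protocols make at most $N$ interactions in expectation in every environment. Our estimator will only run ordinary trajectories and will never touch $W$.

\begin{definition}[Sensitivity]
For a $T$-round probe, let $\sigma_\theta$ be its output when $\Pi_\theta$ is applied in every round. The $T$-step sensitivity of the policy at $\theta$ is
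\[
\kappa_T=\sup_{\text{probes}}\Tr\sqrt{\textstyle\sum_{k=1}^d(\partial_k\sigma_\theta)^2},
\]
where the probe is held fixed under differentiation. We write $\kappa=\kappa_h$.
\end{definition}

\begin{proposition}\label{prop:sub}
We have $\kappa_1\le\sum_k\|\partial_k\Pi_\theta\|_\diamond$ and $\kappa_T\le\kappa_{T+T'}\le\kappa_T+\kappa_{T'}$.
\end{proposition}
\begin{proof}
The first bound is the triangle inequality. Monotonicity holds because a probe can ignore rounds. For subadditivity, split the derivative into the contributions of the first $T$ and the last $T'$ rounds. In each contribution, the undifferentiated rounds can be absorbed into the probe.
\end{proof}

If every $\partial_k\Pi_\theta$ vanishes, then $\kappa=0$ and $\widehat g=0$ is exact. We exclude this case from now on, so that $\kappa_T>0$.

\section{Optimal quantum policy gradient}

The estimator has two ingredients, both proved in Appendix~\ref{app:inf}. The first replaces the classical score by observables on the agent's memory.

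\begin{lemma}[Score observables]\label{lem:score}
For each $T$, there are a $T$-round strategy and Hermitian operators $L_1^{(T)},\dots,L_d^{(T)}$ on its final memory such that
\[
\sum_k\bigl(L_k^{(T)}\bigr)^2\preceq5\kappa_T^2I
\]
and, when the strategy is played in place of the policy in any environment,
\[
\bigl\langle\widehat R^{(T-1)}\otimes L_k^{(T)}\bigr\rangle=\partial_kr_{T-1}(\theta),\qquad k=1,\dots,d.
\]
If the policy is a CQC whose control projectors do not depend on $\theta$, every round of the strategy can be taken to be a CQC with the same projectors.
\end{lemma}

The scores need not commute, and measuring them separately can lose a factor of $d$. The second ingredient avoids this loss.

\begin{lemma}[Unbiased joint measurement]\label{lem:joint}
Let $Y_1,\dots,Y_d$ be Hermitian operators on a separable Hilbert space with $\sum_kY_k^2\preceq b^2I$, and let $n\ge d^2$ be an integer. There is a measurement on $3n$ copies of an unknown state $\rho$ whose outcome $\widehat\mu$ satisfies
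\[
\E\widehat\mu=\mu,\qquad \E\|\widehat\mu-\mu\|^2\le25b^2/n,\qquad\text{where }\mu_k=\Tr(\rho Y_k).
\]
\end{lemma}

\subsection{Infinite-horizon optimization}

As in \cite{TH}, a geometric random variable accounts for the infinite sum. In Algorithm~\ref{alg} it selects the reward to be read, and all earlier rounds are differentiated together. No environment register is measured before the trajectory ends.

\begin{algorithm}[h]
\caption{Optimal Quantum Policy Gradient for Infinite Horizon}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Policy, parameters $\theta$, discount factor $\gamma$, integer $n\ge d^2$
\State Set $q=(1+\gamma)/2$ and $w_t=2H(\gamma/q)^t$
\For{$i=1,\dots,3n$}
\State Sample $\tau\ge0$ with $\Pr(\tau=t)=(1-q)q^t$
\State Restart the environment and play the $(\tau+1)$-round strategy of Lemma~\ref{lem:score}
\State Measure $\widehat R^{(\tau)}$ and draw $y\in\{-1,1\}$ with mean equal to the outcome
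\State Keep the record $(\tau,y,Z)$, where $Z$ is the final memory
\EndFor
\State Apply Lemma~\ref{lem:joint} to the records, with $Y_k=\bigoplus_{t,y}w_t\,y\,L_k^{(t+1)}$ and $b^2=80H^2\kappa^2$
\State \textbf{return} the outcome $\widehat g$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Unbiased gradients at optimal cost]\label{thm:main}
The following hold for every policy, every $\theta$, and every $\gamma\in[0,1)$.
\begin{enumerate}
\item[(i)] In every environment, Algorithm~\ref{alg} makes $6nH$ interactions in expectation, and
\[
\E\widehat g=\nabla v_\theta,\qquad \E\|\widehat g-\nabla v_\theta\|^2\le\frac{2000H^2\kappa^2}{n}.
\]
\item[(ii)] For every $N\ge0$, even if only time-homogeneous environments are allowed,
\[
\mathfrak R(N)\ge\frac{H^3\kappa^2}{160\,(N+d^2H)}.
\]
\end{enumerate}
Consequently $\mathfrak R(N)=\Theta(H^3\kappa^2/N)$ for $N\ge6d^2H$. For $0<\varepsilon\le H\kappa/(18d)$, root-mean-square error $\varepsilon$ costs $\Theta(H^3\kappa^2/\varepsilon^2)$ interactions. The constants are universal.
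\end{theorem}

For part (i), subadditivity of $\kappa_T$ makes the weighted scores uniformly bounded, so the two lemmas apply. For part (ii), the environment runs a nearly optimal probe and stores its output. After a geometric delay it applies an unknown binary measurement, and it pays the outcome forever. This measurement affects about $H$ rewards, although each interaction invokes it with probability at most $1/H$. Appendix~\ref{app:inf} contains both proofs.

Smaller batches are obtained by treating each coordinate as a one-parameter problem with $n=1$. For a CPQC this gives an unbiased gradient with $6dH$ interactions and variance $O(dH^4)$, which recovers the guarantee of \cite{TH} up to constants.

\subsection{Dependence on the policy and the discount factor}

For unitary policies, including all CPQCs, the sensitivity reduces to an optimization over one state. The results of this subsection are proved in Appendix~\ref{app:sens}.

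\begin{theorem}[Unitary policies]\label{thm:unitary}
Let $\Pi_\theta(\rho)=U_\theta\rho U_\theta^\dagger$, with generators $G_k=iU_\theta^\dagger\partial_kU_\theta$. For a state $\rho$ on $X$, let $(\Cov_\rho)_{jk}=\Tr(\rho G_jG_k)-\Tr(\rho G_j)\Tr(\rho G_k)$. Then
\[
\kappa_T=T\max_\rho\Bigl(\Tr\sqrt{\Cov_\rho}+\sqrt{\Tr\Cov_\rho}\Bigr).
\]
\end{theorem}

If the generators span $m$ dimensions, then $\Cov_\rho$ has rank at most $m$, so $\kappa_1^2\le4m\|\sum_kG_k^2\|$. A CPQC has $\|G_k\|\le1$, which gives the upper bounds in the first two rows of Table~\ref{tab}. The remaining claims about CPQCs follow from two examples, in which $A$ is a qubit and $\mathsf Z$ is the Pauli operator.

First, let $U_\theta=\exp(-\frac i2\sum_k\theta_k\mathsf Z_k\otimes\mathsf Z_A)$ on $d$ state qubits. The input $\ket+^{\otimes d}\ket0$ has covariance $I/4$, so $\kappa_1=(d+\sqrt d)/2$. An optimal probe prepares this input, waits, and outputs $S$. The hard environments built from it never act on $A$, so they are CQCs. Thus $\Theta(d^2H^5/\varepsilon^2)$ is the worst-case cost within the model of \cite{TH}, for all $\varepsilon\le H^2/72$.

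Second, let $U_\theta=\sum_{k=1}^d\ket k\bra k\otimes e^{-i\theta_k\mathsf Z/2}$ be the tabular policy. Here $\sum_kG_k^2=I/4$, and the maximally mixed state has covariance $I/(4d)$. Hence $\kappa_1=(\sqrt d+1)/2$, and the cost is $\Theta(dH^5/\varepsilon^2)$.

For a general channel, fix a Stinespring isometry $V$, so that $\Pi_\theta(\rho)=\Tr_E(V\rho V^\dagger)$ at the given point. For $B$ of the same shape as $V$, define
\begin{equation}\label{eq:SB}
\mathcal S_B(\rho)=\Tr_E(B\rho V^\dagger+V\rho B^\dagger),\qquad \mathsf S=\{\mathcal S_B:V^\dagger B=0\}.
\end{equation}
The next theorem estimates $\kappa_T$ by a convex program whose size does not depend on $T$.

\begin{theorem}[One-parameter channels]\label{thm:single}
Let $d=1$, write $\dot\Pi=\partial_\theta\Pi_\theta$, and put
\[
K_T=\inf_{V^\dagger B=0}\Bigl\{2\sqrt T\,\|B\|+T\,\|\dot\Pi-\mathcal S_B\|_\diamond\Bigr\}.
\]
Then $K_T/18\le\kappa_T\le K_T$ for every $T\ge1$.
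\end{theorem}

This is a channel analogue of Klass's estimate for the expected absolute value of a sum of independent random variables \cite{Klass}. Its upper half follows the usual metrological argument \cite{FI,DM}.

\begin{corollary}[The horizon exponent is $4$ or $5$]\label{cor}
Fix a policy with any number of parameters and a point where its derivative is nonzero. In the range of Theorem~\ref{thm:main}, the optimal cost is $\Theta(H^4/\varepsilon^2)$ if every $\partial_k\Pi_\theta$ lies in $\mathsf S$, and $\Theta(H^5/\varepsilon^2)$ otherwise. The constants depend only on the policy and the point. The first case holds whenever $J(\Pi_\theta)\succ0$.
\end{corollary}

Membership in $\mathsf S$ corresponds to the Kraus-span condition that separates standard from Heisenberg scaling \cite{ZJ}. In particular, mixing a CPQC with any fixed positive amount of completely depolarizing noise lowers the exponent to $4$.

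\subsection{Convergence analysis}

The convergence theorem of \cite{TH} assumes that $\nabla v_\theta$ is Lipschitz, which is a condition on the unknown environment as well as the policy. A condition on the policy alone suffices, and every CPQC satisfies it.

\begin{theorem}[Convergence to stationary points]\label{thm:conv}
Suppose that the policy is twice continuously differentiable, with $\|\partial_u\Pi_\theta\|_\diamond\le a_1$ and $\|\partial_u^2\Pi_\theta\|_\diamond\le a_2$ for all $\theta$ and all unit directions $u$. Then $\nabla v_\theta$ is $\beta$-Lipschitz in every environment, where $\beta=a_2H^2+2a_1^2H^3$.

Let $\theta_{j+1}=\theta_j+\alpha_j\widehat g_j$, with $\widehat g_j$ from Algorithm~\ref{alg} at $\theta_j$. If $\alpha_j>0$, $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$, then $\nabla v_{\theta_j}\to0$ almost surely. If instead $\alpha_j=1/\beta$, then, with $\bar\kappa=\sup_\theta\kappa$,
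\[
\frac1M\sum_{j<M}\E\|\nabla v_{\theta_j}\|^2\le\frac{4\beta H}{M}+\frac{2000H^2\bar\kappa^2}{n}.
\]
\end{theorem}

Given Theorem~\ref{thm:main}, the argument is standard; see Appendix~\ref{app:conv}.

\subsection{Finite-horizon optimization}

For $v_\theta^{(T)}=\sum_{t<T}\gamma^tr_t(\theta)$ we also allow $\gamma=1$, in which case $H=\infty$.

\begin{theorem}[Optimal finite-horizon estimator]\label{thm:finite}
Let $h'=\min\{T,\lfloor H\rfloor\}$. For $N\ge12d^2h'$, the minimax risk for $\nabla v_\theta^{(T)}$ is $\Theta(h'^3\kappa_{h'}^2/N)$, with universal constants. An unbiased estimator attains this order.
\end{theorem}
\begin{proof}
If $T>H$, use Algorithm~\ref{alg} with all rewards from time $T$ onward set to zero. If $T\le H$, sample $\tau$ uniformly from $\{0,\dots,T-1\}$ and use $w_t=T\gamma^t$. Each trajectory then has length at most $T=h'$, and Lemma~\ref{lem:joint} applies with $b^2=5T^2\kappa_T^2$.

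For the lower bound, apply Lemma~\ref{lem:lower} in Appendix~\ref{app:lower} with $m=\lceil h'/2\rceil$ and $p=1/h'$. We have $\gamma^t\ge1/e$ for $t<h'$, and $1-(1-p)^s\ge s/(2h')$ for $s\le h'$. The coefficient in that lemma therefore satisfies
\[
a\ge\frac1e\sum_{s=1}^{h'-m+1}\frac{s}{2h'}\ge\frac{h'}{16e}.
\]
Proposition~\ref{prop:sub} gives $\kappa_m\ge\kappa_{h'}/2$, and the claim follows.
\end{proof}

\section{Conclusion and future work}

We determined, up to universal constants, the number of interactions needed to estimate the gradient of any given quantum policy in an unknown environment. The answer is set by the largest first-order response that a probe can extract from the policy within one effective horizon. Exact unbiasedness costs at most a constant factor.

\paragraph{Limitations and future work.}
Our bounds count interactions. In general, finding the score observables requires a semidefinite program of size exponential in the trajectory length, although Appendix~\ref{app:small} avoids this for unitary and one-parameter policies. The joint measurement requires quantum memory across trajectories, and we do not bound its gate complexity. When the control basis is trainable, the strategy need not be a CQC. For a general policy, the hard environment need not be a CQC either. The risk for $N\ll d^2H$ and a multiparameter version of Theorem~\ref{thm:single} remain open. Our optimality claims concern gradient estimation; we do not claim that Theorem~\ref{thm:conv} gives the fastest way to find a stationary point.

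\appendix

\section{Proofs for infinite-horizon optimization}\label{app:inf}

\subsection{Proof of Lemma~\ref{lem:score}: score observables}

Representing a derivative by an observable on a purifying system is the idea behind Matsumoto's reverse estimation \cite{Matsumoto}. We apply it to a comb chosen by a minimax argument.

\paragraph{Choosing the comb.}
Let $D_k=\partial_k(J(\Pi_\theta)^{\otimes T})$. For $Q\succ0$ and $P\in\mathsf P_T$, put
\[
f(Q,P)=\frac12\Tr\Bigl[P\Bigl(Q+\sum_kD_kQ^{-1}D_k\Bigr)\Bigr].
\]
Suppose first that $P\succ0$. The probe in (F2) has $\partial_k\sigma_\theta=\sqrt PD_k\sqrt P$. Substituting $Q'=\sqrt PQ\sqrt P$ gives
\[
f(Q,P)=\tfrac12\Tr(Q'+Q'^{-1}\Lambda^2),\qquad \Lambda=\sqrt{\textstyle\sum_k(\partial_k\sigma_\theta)^2}.
\]
Taking $Q'=\Lambda+sI$ with $s\downarrow0$ shows that $\inf_Qf(Q,P)\le\Tr\Lambda\le\kappa_T$. The same bound holds for singular $P$: take a positive definite $P_0\in\mathsf P_T$, use $(1-s)f(Q,P)\le f(Q,(1-s)P+sP_0)$, and let $s\downarrow0$.

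The function $f$ is continuous, convex in $Q$ and linear in $P$, and $\mathsf P_T$ is compact and convex. Sion's minimax theorem gives $\inf_Q\max_Pf\le\kappa_T$. Set $\lambda=1.1\kappa_T$. By (F2), there are $Q\succ0$ and a comb $C$ with
\[
Q+\sum_kD_kQ^{-1}D_k\preceq2\lambda C .
\]
In particular $C\succ0$ and $C^{-1}\preceq2\lambda Q^{-1}$. Therefore
\begin{equation}\label{eq:cert}
\sum_kD_kC^{-1}D_k\preceq2\lambda\sum_kD_kQ^{-1}D_k\preceq4\lambda^2C\prec5\kappa_T^2C .
\end{equation}

\paragraph{Defining the scores.}
Realize $C$ by isometries $V_1,\dots,V_T$, keeping all discarded systems in the memory. The Choi operator of this strategy is a purification $\ket c\bra c$ of $C$. Since $C\succ0$, we can write $\ket c=(\sqrt C\otimes U)\sum_i\ket i\ket i$ for an isometry $U$ into $Z$. Define
\[
L_k^{(T)}=U\bigl(C^{-1/2}D_kC^{-1/2}\bigr)^{\mathsf T}U^\dagger .
\]
Equation~\eqref{eq:cert} gives the bound on the sum of squares, and
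\begin{equation}\label{eq:steer}
\Tr_Z\bigl[(I\otimes L_k^{(T)})\ket c\bra c\bigr]=D_k .
\end{equation}
The first $T$ steps of an environment form a probe whose output is the last reward register. With $\ell$ as in (F1),
\[
\bigl\langle\widehat R^{(T-1)}\otimes L_k^{(T)}\bigr\rangle=\Tr\bigl[\widehat R^{(T-1)}\ell(D_k)\bigr]=\partial_kr_{T-1}.
\]

\paragraph{Fixed control projectors.}
Replace $V_t$ by the contraction
\[
V_t'=\sum_iP_i\otimes\frac{\Tr_S(P_iV_t)}{\Tr P_i}.
\]
Complete it to a channel with the Kraus operator $(I-V_t'^\dagger V_t')^{1/2}$, and let this second outcome raise a failure flag in the memory. Both operators have the controlled form required of a CQC. After a failure the strategy does nothing, and all scores are zero.

On the branch without failure, $\ket c$ becomes $(\mathcal P^{\otimes T}\otimes I)\ket c$, where $\mathcal P$ is the above replacement acting on vectorized operators on $X$. The map $\mathcal P$ fixes every Kraus operator of every $\Pi_\theta$. Conjugation by $\mathcal P^{\otimes T}$ therefore fixes $D_k$, so \eqref{eq:steer} is preserved. \qed

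\subsection{Proof of Lemma~\ref{lem:joint}: joint measurement}

We couple collective observables weakly to pointers, a standard method of joint measurement; see \cite{Tsang,Li} for recent uses. We choose the pointers from pilot data and cancel the bias with a separate sample. Rescale so that $b=1$. Each stage uses $n$ fresh copies.

\paragraph{Stage 1: the pointer covariance.}
Let $\Gamma_{jk}=\Tr(Y_j\rho Y_k)$ and $Y_0=(I-\sum_{k\ge1}Y_k^2)^{1/2}$. Apply the isometry $\sum_{k=0}^d\ket k\otimes Y_k$ and discard the original system. This prepares a $(d+1)$-dimensional state with $\Gamma$ as a principal block.

From $n$ copies of a $D$-dimensional state, one can output a density matrix with expected squared Frobenius error at most $(4D-3)/n$ \cite{OW}. We thus obtain $\widehat\Gamma\succeq0$ with $\Tr\widehat\Gamma\le1$ and $\E\|\widehat\Gamma-\Gamma\|_F^2\le5d/n\le5/d$.

Put $\Sigma=\operatorname{Re}\widehat\Gamma+I/d$, with the real part taken entrywise. Then $\Tr\Sigma\le2$, $\Sigma^{-1}\preceq dI$ and $\widehat\Gamma\preceq2\Sigma$. The last inequality gives $\Tr(\widehat\Gamma\Sigma^{-1}\widehat\Gamma)\le2\Tr\widehat\Gamma\le2$. Hence
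\begin{equation}\label{eq:pilot}
\E\Tr(\Gamma\Sigma^{-1}\Gamma)\le4+2d\,\E\|\widehat\Gamma-\Gamma\|_F^2\le14 .
\end{equation}

\paragraph{Stage 2: weak measurement.}
Prepare a pointer in $L^2(\mathbb R^d)$ with wavefunction proportional to $\exp(-x^{\mathsf T}\Sigma^{-1}x/(4n))$. Its position is centered with covariance $n\Sigma$. Its momentum $p$ is a centered Gaussian with covariance $(4n\Sigma)^{-1}\preceq\zeta I$, where $\zeta=d/(4n)$.

Write $Y_p=\sum_{k=1}^dp_kY_k$. Controlled on the momentum, apply $e^{-iY_p}$ to each copy, and then measure the position $x$. Since $x_k=i\partial/\partial p_k$, Duhamel's formula shows that in the Heisenberg picture the measured operator is
\begin{equation}\label{eq:heis}
x_k+\sum_{j=1}^nY_k(p)^{(j)},\qquad Y_k(p)=\int_0^1e^{isY_p}Y_ke^{-isY_p}\,ds,
\end{equation}
where $(j)$ indicates the copy. Given Stage~1, the mean of $x_k/n$ is thus $\Tr(\rho\widetilde Y_k)$ for the known operator $\widetilde Y_k=\E_pY_k(p)$. By convexity, $\sum_kY_k(p)^2\preceq I$.

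We will use
\begin{equation}\label{eq:mom}
\E_pY_p^2\preceq\zeta I,\qquad \E_pY_p^4\preceq3\zeta^2I .
\end{equation}
To see these, diagonalize the covariance and write $Y_p=\sum_jz_jA_j$, with independent standard Gaussians $z_j$ and Hermitian $A_j$ satisfying $\sum_jA_j^2\preceq\zeta I$. The fourth moment is $\sum_{j,k}(A_j^2A_k^2+A_jA_k^2A_j+A_jA_kA_jA_k)$. In a unit vector $\psi$, each of the first two sums has expectation at most $\zeta^2$. By Cauchy--Schwarz, the third contributes at most $\sum_{j,k}\|A_kA_j\psi\|^2\le\zeta^2$.

Let $\mu_k(p)=\Tr(\rho Y_k(p))$. For a real unit vector $u$, we have $\|Y_u\|\le1$, and the function $\varphi(s)=\Tr(\rho e^{isY_p}Y_ue^{-isY_p})$ satisfies
\[
|\varphi'(0)|\le2|u^{\mathsf T}\Gamma p|\le2\|\Gamma p\|,\qquad |\varphi''(s)|\le4\sqrt{\Tr(\rho Y_p^4)}.
\]
The second bound follows by expanding the double commutator and applying Cauchy--Schwarz to each term. Integrating Taylor's formula over $s\in[0,1]$ gives
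\[
\|\mu(p)-\mu\|\le\|\Gamma p\|+\tfrac23\sqrt{\Tr(\rho Y_p^4)} .
\]
Now $\E_p\|\Gamma p\|^2=\Tr(\Gamma\Sigma^{-1}\Gamma)/(4n)$ and $\zeta^2\le1/(16n)$. Equations~\eqref{eq:pilot} and~\eqref{eq:mom} therefore give $\E\|\mu(p)-\mu\|^2\le8/n$.

Apply $(A+B)^2\preceq2A^2+2B^2$ to the two terms of \eqref{eq:heis}, after dividing by $n$ and subtracting $\mu_k$ from the second. That term is diagonal in $p$, and the copies are independent, so
\begin{equation}\label{eq:stage2}
\E\|x/n-\mu\|^2\le\frac{2\,\E\Tr\Sigma}{n}+2\Bigl(\frac1n+\frac8n\Bigr)\le\frac{22}n .
\end{equation}

\paragraph{Stage 3: removing the bias.}
For $U=e^{-isY_p}$ with $0\le s\le1$, write
\[
Y_k-U^\dagger Y_kU=(I-U^\dagger)Y_k+U^\dagger Y_k(I-U).
\]
For a unit vector $\psi$, this gives
\[
\sum_k\|(Y_k-U^\dagger Y_kU)\psi\|^2\le2\sum_k\|Y_pY_k\psi\|^2+2\|Y_p\psi\|^2 .
\]
Averaging over $s$ and $p$, Jensen's inequality and \eqref{eq:mom} yield $\sum_k(Y_k-\widetilde Y_k)^2\preceq4\zeta I=(d/n)I$.

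On each remaining copy, choose $k$ uniformly, measure $Y_k-\widetilde Y_k$, and multiply the outcome by $d\,e_k$, where $e_k$ is the $k$-th basis vector. Let $z$ be the average of these $n$ vectors. Given Stage~1, $z$ is independent of $x$, its $k$-th coordinate has mean $\mu_k-\Tr(\rho\widetilde Y_k)$, and its total variance is at most $d^2/n^2\le1/n$. Hence $\widehat\mu=x/n+z$ is unbiased, and by \eqref{eq:stage2} its mean squared error is at most $23/n$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}

Since $1-q=1/(2H)$, a trajectory has expected length $2H$. Also $\gamma\le q^2$, so $w_t\le2Hq^t\le2He^{-s}$, where $s=t/(2H)$. Proposition~\ref{prop:sub} and $h\ge H/2$ give $\kappa_{t+1}\le(1+t/h)\kappa\le(1+4s)\kappa$. As $e^{-s}(1+4s)\le2$, we obtain
\[
w_t\kappa_{t+1}\le4H\kappa,\qquad\text{and hence}\qquad \sum_kY_k^2\preceq80H^2\kappa^2I .
\]
The records are independent copies of one state $\rho$. By Lemma~\ref{lem:score},
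\[
\Tr(\rho Y_k)=\sum_t(1-q)q^tw_t\,\partial_kr_t=\sum_t\gamma^t\partial_kr_t=\partial_kv_\theta .
\]
Lemma~\ref{lem:joint} now gives part (i). \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}\label{app:lower}

We first record the orthogonality argument of \cite{FI,DM,AD} in a form that counts expected uses. Consider a procedure with finitely many slots, in each of which a classical flag decides whether a given channel is applied. Purify the procedure, using a Stinespring isometry $V$ for that channel, and let $\psi$ be the final vector.

Given operators $B_k$, let $\psi_{k,j}$ be the vector obtained by projecting the flag of slot $j$ onto ``apply'' and replacing $V$ by $B_k$ there. Put $\psi_k=\sum_j\psi_{k,j}$. By the product rule, the derivative of the output when the channel varies in the direction $\mathcal S_{B_k}$ of \eqref{eq:SB} is the partial trace of $\ket{\psi_k}\bra\psi+\ket\psi\bra{\psi_k}$.

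\begin{lemma}\label{lem:orth}
Suppose that $V^\dagger B_k=0$ for all $k$ and $\sum_kB_k^\dagger B_k\preceq\alpha I$. If the channel is applied $\nu$ times in expectation, then $\langle\psi|\psi_k\rangle=0$ and $\sum_k\|\psi_k\|^2\le\alpha\nu$.
\end{lemma}
\begin{proof}
In $\langle\psi|\psi_{k,j}\rangle$, and in $\langle\psi_{k,i}|\psi_{k,j}\rangle$ for $i<j$, the isometries after slot $j$ cancel and leave a factor $V^\dagger B_k=0$. Moreover, $\sum_k\|\psi_{k,j}\|^2$ is at most $\alpha$ times the probability that slot $j$ is used. Sum over $j$.
\end{proof}

\begin{lemma}\label{lem:lower}
Consider the objective $\sum_{t<T}\gamma^tr_t$, where $T=\infty$ is allowed if $\gamma<1$. For an integer $m\ge1$ and $p\in(0,1]$, let
\[
a=\sum_{m-1\le t<T}\gamma^t\bigl(1-(1-p)^{t-m+2}\bigr).
\]
The minimax risk over time-homogeneous environments is at least
\[
\frac{3a^2\kappa_m^2}{16(d^2+pN)}.
\]
\end{lemma}
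\begin{proof}
\emph{The environments.} Fix an $m$-round probe with output $\sigma_\theta$. At the given point, put
\[
\Lambda=\sqrt{\textstyle\sum_k(\partial_k\sigma_\theta)^2},\qquad F_k=(\partial_k\sigma_\theta)\Lambda^{-1},
\]
with the inverse taken on the support. Then $\sum_kF_k^\dagger F_k\preceq I$ and $\sum_k\Tr(F_k\partial_k\sigma_\theta)=\Tr\Lambda$. For $u\in\mathbb R^d$ with $\|u\|\le1/2$, define
\[
O_u=\frac12\sum_ku_k(F_k+F_k^\dagger),\qquad M_\pm=\frac{I\pm O_u}2 .
\]
Since $\|O_u\|\le1/2$, the operators $M_\pm$ form a measurement.

The workspace of environment $u$ holds the probe's memory, a storage register, and a mode in $\{1,\dots,m,\mathrm{wait},+,-\}$. It starts in mode $1$ with the probe's initial state. Each call measures the mode and acts as follows.
\begin{itemize}
\item In mode $j<m$, it applies the probe's $j$-th channel, moves to mode $j+1$, and pays $0$.
\item In mode $m$, it applies the probe's last channel, stores the output, and continues within the same call in mode $\mathrm{wait}$.
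\item In mode $\mathrm{wait}$, with probability $1-p$ it stays and pays $0$. With probability $p$ it measures the storage with $M_\pm$, resets the storage, moves to mode $\pm$, and pays $\pm1$.
\item In mode $\pm$, it stays and pays $\pm1$.
\end{itemize}
The objective equals $a\Tr(O_u\sigma_\theta)$. Its $\theta$-gradient $g(u)$ is linear in $u$, with
\begin{equation}\label{eq:divg}
\dv g=a\Tr\Lambda .
\end{equation}

\emph{Information in one measurement.} The parameter $u$ enters only through the channel
\[
\mathcal M_u(\rho)=\sum_\pm\Tr(M_\pm\rho)\ket\pm\bra\pm .
\]
Whatever its input, a call to the environment invokes $\mathcal M_u$ with probability at most $p$. A protocol therefore invokes it at most $pN$ times in expectation. At a fixed $u$, take
\[
V=\sum_\pm\ket\pm\ket\pm\otimes M_\pm^{1/2},\qquad
B_k=\frac14\sum_\pm\pm\ket\pm\ket\pm\otimes M_\pm^{-1/2}F_k,
\]
where the last two tensor factors are traced out. Then $V$ dilates $\mathcal M_u$, $\mathcal S_{B_k}=\partial\mathcal M_u/\partial u_k$, $V^\dagger B_k=0$, and
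\[
\sum_kB_k^\dagger B_k=\frac14\sum_kF_k^\dagger(I-O_u^2)^{-1}F_k\preceq\frac13I .
\]

\emph{The risk.} We use the integration-by-parts argument behind the van Trees inequality \cite{GL}. Projecting the output onto a ball containing all $g(u)$ does not increase its error, so assume that it is bounded. We may also assume that the number of calls is bounded. Indeed, stopping after $N'$ calls and returning $0$ increases the risk by at most $(N/N')\max_u\|g(u)\|^2$, which vanishes as $N'\to\infty$.

Let $\mathcal R=\sup_u\E_u\|\widehat g-g(u)\|^2$. The mean $\bar g(u)=\E_u\widehat g$ is now a polynomial in $u$. Dilate the final measurement so that the $\widehat g_k$ are commuting observables. Lemma~\ref{lem:orth} and Cauchy--Schwarz give
\[
\dv\bar g(u)=2\operatorname{Re}\sum_k\bra\psi\bigl(\widehat g_k-g_k(u)\bigr)\ket{\psi_k}\le2\sqrt{\mathcal R\,pN/3}.
\]
Also $\|g(u)-\bar g(u)\|\le\sqrt{\mathcal R}$. The ball of radius $1/2$ has surface-to-volume ratio $2d$, so by the divergence theorem the average of $\dv(g-\bar g)$ over it is at most $2d\sqrt{\mathcal R}$. Together with \eqref{eq:divg}, this yields
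\[
a\Tr\Lambda\le2\sqrt{\mathcal R}\bigl(d+\sqrt{pN/3}\bigr)\le2\sqrt{\tfrac43\mathcal R(d^2+pN)} .
\]
Taking the supremum over probes proves the lemma.
\end{proof}

For part (ii) of Theorem~\ref{thm:main}, take $m=h$ and $p=1-\gamma$. Since $\gamma^{h-1}\ge(1-1/H)^{H-1}\ge1/e$, with $0^0=1$,
\[
a=\gamma^{h-1}\sum_{s\ge0}\gamma^s(1-\gamma^{s+1})=\frac{\gamma^{h-1}H}{1+\gamma}\ge\frac H{2e}.
\]
The bound follows from $64e^2/3<160$.

For the consequences stated in the theorem, take $n=\lfloor N/(6H)\rfloor$ or $n=\lceil2000H^2\kappa^2/\varepsilon^2\rceil$ in part (i). If $\varepsilon\le H\kappa/(18d)$, the latter is at least $d^2$, and part (ii) forces
\[
N\ge\frac{H^3\kappa^2}{160\varepsilon^2}-d^2H\ge\frac{H^3\kappa^2}{320\varepsilon^2}.
\]
This completes the proof. \qed

\section{Computing the sensitivity}\label{app:sens}

\subsection{Proof of Theorem~\ref{thm:unitary}}

Channels contract the column norm, so a one-round probe may be assumed to prepare a pure state $\psi$ and output all its registers. Let $\rho$ be the marginal of $\psi$ on $X$. Put $\phi=U_\theta\psi$ and $\chi_k=-iU_\theta(G_k-\Tr(\rho G_k))\psi$. Then $\chi_k\perp\phi$ and $\partial_k\sigma_\theta=\ket{\chi_k}\bra\phi+\ket\phi\bra{\chi_k}$, so
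\[
\sum_k(\partial_k\sigma_\theta)^2=\sum_k\ket{\chi_k}\bra{\chi_k}+\Bigl(\sum_k\|\chi_k\|^2\Bigr)\ket\phi\bra\phi .
\]
The two terms have orthogonal supports, and the Gram matrix of the $\chi_k$ is $\Cov_\rho$. This proves the formula for $T=1$.

For general $T$, let the probe apply $U_\theta^\dagger$, frozen at the given point, after each round. The resulting circuit has generators $TG_k$, so $\kappa_T\ge T\kappa_1$. Proposition~\ref{prop:sub} gives the reverse inequality. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

Write $\Pi=\Pi_\theta$. For the upper bound, decompose $\dot\Pi=\mathcal S_B+\Delta$ with $V^\dagger B=0$. By Lemma~\ref{lem:orth}, the first part contributes at most $2\sqrt T\|B\|$ to $\|\dot\sigma_\theta\|_1$. The second contributes at most $T\|\Delta\|_\diamond$.

For the lower bound, put $\delta=1/T$ and $\eta=1/(4\kappa_T)$. We first show that
\begin{equation}\label{eq:complex}
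\|\Pi+i\eta\dot\Pi\|_\diamond\le1+\delta .
\end{equation}
Fix $\psi,\phi,Q$ as in \eqref{eq:diamond}, and let $\xi=\Tr[Q(\Pi_\theta\otimes\mathrm{id})(\ket\psi\bra\phi)]$, so that $|\xi|\le1$. Consider a probe that keeps a control qubit, initially $\ket+$. In each round it prepares $\psi$ if the control is $0$ and $\phi$ if it is $1$. After the policy acts, it applies $Q$ if the control is $0$, and discards everything except the control.

After $m\le T$ rounds, the control has diagonal entries $1/2$ and off-diagonal entry $\xi^m/2$. Hence $m|\xi|^{m-1}|\dot\xi|\le\kappa_T$. Let $s=1-|\xi|+\delta$ and $m=\lceil1/(2s)\rceil\le T$. Bernoulli's inequality gives $|\xi|^{m-1}\ge1/2$, so $|\dot\xi|\le4s\kappa_T$. Thus $|\xi+i\eta\dot\xi|\le|\xi|+s=1+\delta$, proving \eqref{eq:complex}.

By \eqref{eq:diamond}, we can write $(\Pi+i\eta\dot\Pi)(\rho)=\Tr_{E'}(F\rho G^\dagger)$ with $\|F\|^2,\|G\|^2\le1+\delta$. Define $P$ and $M$ by $F=P+iM$ and $G=P-iM$. Both $\Pi$ and $\dot\Pi$ preserve Hermiticity, so
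\begin{equation}\label{eq:parts}
\Pi(\rho)=\Tr_{E'}(P\rho P^\dagger-M\rho M^\dagger),\qquad
\eta\dot\Pi(\rho)=\Tr_{E'}(M\rho P^\dagger+P\rho M^\dagger).
\end{equation}
Taking traces gives $P^\dagger P-M^\dagger M=I$ and $P^\dagger M+M^\dagger P=0$. The bounds on $F$ and $G$ now read $2M^\dagger M\pm2iP^\dagger M\preceq\delta I$. Consequently
\[
\|M\|^2\le\delta/2,\qquad \|P^\dagger M\|\le\delta/2 .
\]

By the first identity in \eqref{eq:parts}, $P$ and $V\oplus M$ dilate the same completely positive map. Dilations are unique up to a partial isometry on the traced-out system. Hence $P=W_1V+W_2M$ for contractions $W_1:E\to E'$ and $W_2:E'\to E'$.

Set $B_0=W_1^\dagger M$. Substituting into the second identity in \eqref{eq:parts} gives
\[
\|\eta\dot\Pi-\mathcal S_{B_0}\|_\diamond\le2\|M\|^2\le\delta,
\qquad\text{and also}\qquad
\|V^\dagger B_0\|=\|(P-W_2M)^\dagger M\|\le\delta .
\]
The operator $B=(I-VV^\dagger)B_0/\eta$ therefore satisfies
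\[
V^\dagger B=0,\qquad \|B\|\le\sqrt{\delta/2}\,/\eta,\qquad \|\dot\Pi-\mathcal S_B\|_\diamond\le3\delta/\eta .
\]
It follows that $K_T\le(\sqrt2+3)/\eta\le18\kappa_T$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Let $\kappa_T^{(k)}$ be the sensitivity to the $k$-th parameter alone. Since $\max_k\kappa_T^{(k)}\le\kappa_T\le\sum_k\kappa_T^{(k)}$, it suffices to treat $d=1$.

The inequality $\|\mathcal S_B\|_\diamond\le2\|B\|$ and the choice $B=0$ give
\[
\sqrt T\|\dot\Pi\|_\diamond\le K_T\le T\|\dot\Pi\|_\diamond .
\]
If $\dot\Pi\in\mathsf S$, then $K_T=O(\sqrt T)$. Otherwise $\dot\Pi$ has positive distance from the finite-dimensional subspace $\mathsf S$, and $K_T=\Omega(T)$. Theorems~\ref{thm:single} and~\ref{thm:main} give the two exponents.

Finally, write $V=\sum_xA_x\otimes\ket x$. If $J(\Pi)\succ0$, the $A_x$ span all operators on $X$. Then $\dot\Pi(\rho)=\sum_{x,y}c_{xy}A_x\rho A_y^\dagger$ for a Hermitian matrix $c$. The operator $B=\frac12\sum_{x,y}c_{xy}A_x\otimes\ket y$ satisfies $\mathcal S_B=\dot\Pi$. Moreover $V^\dagger B=\frac12\sum_{x,y}c_{xy}A_y^\dagger A_x=0$, because every output of $\dot\Pi$ has trace zero. \qed

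\subsection{Smaller strategies}\label{app:small}

For a unitary policy, choose one of the $T$ rounds uniformly, in the spirit of the block sampling of \cite{TH}. Play the one-round strategy of Lemma~\ref{lem:score} there and the policy elsewhere, and use the scores $TL_k^{(1)}$. The product rule gives unbiasedness, and $\kappa_T=T\kappa_1$ gives the bound of that lemma.

For a one-parameter policy, take a nearly optimal decomposition $\dot\Pi=\mathcal S_B+\Delta$ in Theorem~\ref{thm:single}. The proof of Lemma~\ref{lem:score} applies with $T=1$ and $D_1=J(\Delta)$. Block sampling therefore handles $\Delta$ with a score of norm at most $\sqrt5\,T\|\Delta\|_\diamond$.

For the part $\mathcal S_B$ with $B\ne0$, keep one memory qubit, initially $\ket0$, and let $\eta=1/(\sqrt T\|B\|)$. Since $V^\dagger B=0$, the operator
\[
\bigl(V\otimes I+\eta B\otimes\ket1\bra0\bigr)\big/\sqrt{1+1/T}
\]
is a contraction. Apply it in each round as one outcome of an instrument, discard $E$, and assign score zero if the other outcome ever occurs. Up to the factor $(1+1/T)^{-1}$, the blocks of the joint state evolve as
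\[
\rho_{00}\mapsto\Pi(\rho_{00}),\qquad \rho_{10}+\rho_{01}\mapsto\Pi(\rho_{10}+\rho_{01})+\mathcal S_B(\rho_{00}).
\]
Thus $(1+1/T)^T\eta^{-1}(\ket0\bra1+\ket1\bra0)$ is an unbiased score for this part, of norm at most $e\sqrt T\|B\|$. Choosing between the two parts by a fair coin and doubling the score gives a score of norm $O(K_T)=O(\kappa_T)$.

\section{Convergence analysis}\label{app:conv}

The reward $r_t$ depends on $t+1$ uses of the policy. The product rule gives $|\partial_u^2r_t|\le(t+1)a_2+t(t+1)a_1^2$ for every unit $u$. The discounted sum of these bounds is at most $\beta$, so $\|\nabla^2v_\theta\|\le\beta$.

By Proposition~\ref{prop:sub}, $\bar\kappa\le hda_1$. Theorem~\ref{thm:main} shows that $\widehat g_j$ is conditionally unbiased, with conditional variance at most $s^2=2000H^2\bar\kappa^2/n$. The last inequality in \eqref{eq:cert} is strict, so the combs can be selected from a fixed countable dense set, and hence measurably in $\theta$.

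For a bounded objective with Lipschitz gradient, stochastic gradient ascent with conditionally unbiased estimates, bounded conditional variance, and the stated decreasing steps drives the gradient to zero almost surely \cite[Proposition~3]{BT}. Since $|v_\theta|\le H$, this proves the first convergence claim.

For $\alpha_j=1/\beta$, smoothness gives
\[
\E v_{\theta_{j+1}}\ge\E v_{\theta_j}+\frac1{2\beta}\Bigl(\E\|\nabla v_{\theta_j}\|^2-s^2\Bigr).
\]
Summing over $j<M$ and using $|v_\theta|\le H$ proves the second. \qed

\end{document}
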